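# SHARP CONSTANTS FOR NEWTON'S METHOD UNDER THE GAMMA-CONDITION FOR LARGE GAUSSIAN POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros refined the Smale–Wang theory of Newton's method by means of a center-gamma constant $\gamma_0\le\gamma$. We determine how much can be gained for real Kostlan systems of $n$ equations of degree $d$ in $n$ unknowns, in the Euclidean norm, as $n\to\infty$. For fixed $d\ge3$, the probability that the best $\gamma_0$ is smaller than the best $\gamma$ at even one point is $\exp(-\Theta(n^{3/2}))$. Local case: at a typical zero, in the chart centered at that zero, the exact radius of convergence is $(1+o(1))/\gamma$, and after scaling it has a Rayleigh limit law. Semilocal case: with probability tending to one, Newton's method started at the origin converges for every right-hand side whose first step $\beta$ satisfies $\beta\gamma\le1-o(1)$, while for some right-hand side with $\beta\gamma\le1+o(1)$ there is no solution within any fixed multiple of $1/\gamma$.

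## 1. Introduction

We consider the equation

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is a polynomial operator, and Newton's method

$$x_{i+1}=x_i-F'(x_i)^{-1}F(x_i)\qquad(i\ge0).\tag{1.2}$$

The symbol $\|\cdot\|$ denotes the Euclidean norm and the multilinear operator norms it induces, and $U(p,r)$ is an open ball. A point $p$ is *regular* if $F'(p)$ is invertible. At such a point Smale's invariant [14] is

$$\gamma(F,p)=\max_{k\ge2}\gamma^{(k)}(F,p),\qquad \gamma^{(k)}(F,p)=\Big\|F'(p)^{-1}\frac{F^{(k)}(p)}{k!}\Big\|^{1/(k-1)}.\tag{1.3}$$

Wang's gamma-condition (see [16]) reads

$$\|F'(p)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-p\|)^3}\qquad\text{on }U(p,1/\gamma),\tag{1.4}$$

and the center-gamma condition used by Argyros [2] reads

$$\|F'(p)^{-1}[F'(x)-F'(p)]\|\le\frac1{(1-\gamma_0\|x-p\|)^2}-1\qquad\text{on }U(p,1/\gamma_0).\tag{1.5}$$

Let $\gamma_W(F,p)$ and $\gamma_0(F,p)$ be the infima of the admissible constants in (1.4) and (1.5). Then

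$$\gamma^{(2)}(F,p)\le\gamma_0(F,p)\le\gamma_W(F,p)\le\gamma(F,p).\tag{1.6}$$

The first inequality follows by letting $x\to p$, so it persists if (1.5) is imposed on a smaller ball, as in [2]. The other two follow by integration and by Taylor expansion.

We recall the results relevant here. They are formulated for arbitrary Banach spaces.

*Semilocal case:* Let $\|F'(x_0)^{-1}F(x_0)\|\le\beta$. Kantorovich's theorem [8] says that (1.2) converges to a zero if $F'(x_0)^{-1}F'$ is $\ell$-Lipschitz on $\overline U(x_0,2\beta)$ and $\ell\beta\le1/2$. Under (1.4) at $x_0$, the sharp sufficient condition is [16]

$$\beta\gamma\le3-2\sqrt2=0.171\ldots\tag{1.7}$$

In [2], a larger constant is proposed when $\gamma_0<\gamma$, for instance $0.18955$ when $\gamma_0=\gamma/2$.

*Local case:* Let $x^*$ be a regular zero. Rheinboldt's theorem [12] gives convergence to $x^*$ from every point of $U(x^*,2/(3L))$ if $F'(x^*)^{-1}F'$ is $L$-Lipschitz on this ball. Under (1.4) at $x^*$, Wang [17] obtained the radius $(5-\sqrt{17})/(4\gamma)$. In [2], condition (1.5) is combined with

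$$\|F'(x^*)^{-1}[F(x)-F'(x)(x-x^*)]\|\le\frac{\gamma\|x-x^*\|^2}{1-\gamma\|x-x^*\|},\qquad\gamma\ge\gamma_0.\tag{1.8}$$

The resulting radius decreases in both constants and equals $(5-\sqrt{13})/(6\gamma)=0.232\ldots/\gamma$ for $\gamma_0=\gamma$.

The benefit of the center condition thus depends on the inequality $\gamma_0<\gamma$. We ask how often this inequality can hold for the best constants, and how much room for improvement the above results leave. We answer both questions for the standard random model of Smale's theory, the *Kostlan system*

$$F(x)=\sum_{k=0}^d\binom dk^{1/2}G_k(x,\dots,x).\tag{1.9}$$

Here $d\ge2$, the $G_k$ are independent, and $G_k$ is the symmetrization of a $k$-linear map $(\mathbb R^n)^k\to\mathbb R^n$ with independent $N(0,1)$ coefficients. As $n\to\infty$, the following hold.

(i) At a typical real zero, in the chart centered at that zero, the radius of convergence is $(1+o(1))/\gamma$ (Theorem 2.6). So the radius of [2] can be multiplied there by $4.30\ldots$, and asymptotically by no more.

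(ii) For the equations $F(x)=y$ with $x_0=0$, the best constant in (1.7) that is valid for all $y$ tends to $1$ in probability (Corollary 3.2). Beyond it, even local solvability fails.

(iii) The center-gamma constant supplies none of this gain. For fixed $d\ge3$, the four numbers in (1.6) coincide at *every* regular point, except on an event of probability $\exp(-\Theta(n^{3/2}))$ (Theorem 3.3).

Statements (i) and (ii) are deduced from non-asymptotic results for a prescribed, sufficiently ill-conditioned Jacobian (Theorems 2.4 and 3.1).

The closest probabilistic work bounds $\gamma$ or a condition number from above, and hence the radius of convergence from below. See Shub and Smale [13], Beltrán and Pardo [4], [5], Lairez [9], and, for algorithms on large real systems, Montanari and Subag [10]. We know of no earlier asymptotic formula for the radius itself in this setting. The description of the Jacobian at a typical zero by a rectangular Gaussian matrix is borrowed from [13], [5].

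## 2. Local convergence analysis for Gaussian systems

**DEFINITION 2.1.** For a regular zero $x^*$, let $R(F,x^*)$ be the supremum of all $r$ such that (1.2) is well defined and converges to $x^*$ for every $x_0\in U(x^*,r)$. A regular point $p$ is called *dominated* if

$$\gamma^{(k)}(F,p)\le\tfrac12\gamma^{(2)}(F,p)\qquad\text{for all }k\ge3.$$

At a dominated point, all the inequalities in (1.6) are equalities.

Fix an invertible matrix $A$ with singular values $\sigma_1\le\dots\le\sigma_n$, and consider

$$F(x)=Ax+\sum_{k=2}^d\binom dk^{1/2}G_k(x,\dots,x).\tag{2.1}$$

Set

$$g=\frac{\sqrt{nd(d-1)}}{\sigma_1},\quad\tau=\sum_{i=1}^n\frac{\sigma_1}{\sigma_i},\quad\theta=\Big(\frac\tau n\Big)^{1/3},\quad\eta=\frac{\sqrt d}g,\quad\varepsilon=\theta+\sqrt\eta.\tag{2.2}$$

Note that $n^{-1/3}\le\theta\le1$. Unless stated otherwise, $C$ and $c$ denote positive absolute constants, which may change from line to line.

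Orthogonal changes of coordinates in the domain and in the range preserve the laws of the $G_k$ and all the quantities under study. We may therefore take $A=\operatorname{diag}(\sigma_i)$. Define

$$D=(\sigma_1A^{-1})^{1/2},\qquad\|x\|_D=\|D^{-1}x\|\ge\|x\|.$$

Then $De_1=e_1$ and $\|D\|_{HS}^2=\tau$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For operators, $\|\cdot\|_D$ is the norm induced by using $\|\cdot\|_D$ on all arguments and on the value. We rescale $F$ to

$$\Phi(x)=gA^{-1}F(x/g)=x+Q(x,x)+H(x),\qquad H(x)=\sum_{k=3}^dH_k(x,\dots,x),\tag{2.3}$$

where

$$Q=\frac{D^2G_2}{\sqrt{2n}},\qquad H_k=g^{2-k}\binom dk^{1/2}\frac{D^2G_k}{\sqrt{nd(d-1)}}.$$

By the affine invariance of Newton's method,

$$\gamma^{(k)}(F,0)=g\,\gamma^{(k)}(\Phi,0),\qquad R(F,0)=R(\Phi,0)/g.\tag{2.4}$$

We also write $q(x,y)=\langle e_1,Q(x,y)\rangle$.

We shall see that $\Phi$ is almost linear in the norm $\|\cdot\|_D$, and that one Newton step takes almost the whole Euclidean unit ball into the region where this can be exploited. We need a Chevet-type bound.

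**LEMMA 2.2.** *Let $X_s$ be a centered Gaussian process with variances at most $1$, indexed by $s=(s_1,s_2,\dots)$ in a finite product of Euclidean unit spheres. Assume that for some nonzero matrices $L_j$ and indices $i_j$,*

$$\|X_s-X_{s'}\|_{L^2}\le\sum_{j=1}^m\|L_j(s_{i_j}-s'_{i_j})\|.$$

*Then for $t>0$,*

$$\mathbb P\Big(\sup_sX_s>\Big(\sum_j\|L_j\|_{HS}^{2/3}\Big)^{3/2}+t\Big)\le e^{-t^2/2}.$$

*Proof.* Choose $\lambda_j$ proportional to $\|L_j\|_{HS}^{2/3}$ with $\sum\lambda_j=1$. Put $Y_s=\sum_j\lambda_j^{-1/2}\langle\xi_j,L_js_{i_j}\rangle$, with independent standard Gaussian vectors $\xi_j$. By the Cauchy–Schwarz inequality, the $L^2$ increments of $Y$ dominate those of $X$. The Sudakov–Fernique inequality [1, Ch. 2] gives

$$\mathbb E\sup X\le\mathbb E\sup Y\le\sum_j\lambda_j^{-1/2}\|L_j\|_{HS}=\Big(\sum_j\|L_j\|_{HS}^{2/3}\Big)^{3/2}.$$

The Borell–TIS inequality $\mathbb P(\sup X>\mathbb E\sup X+t)\le e^{-t^2/2}$ [1, Ch. 2] finishes the proof. ∎

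**LEMMA 2.3.** *There is an absolute constant $K\ge1$ with the following property. If $\delta=K\varepsilon\le2^{-8}$, then with probability at least $1-C\exp(-cn^{1/3})$ we have, for all $x,y,z$,*

$$\|Q(x,y)\|_D\le(1+\delta)\|x\|\,\|y\|,\qquad\|Q\|\ge1-\delta,\tag{2.5}$$

$$2\|Q(x,y)\|_D\le(1+\delta)\|x\|\,\|y\|_D,\tag{2.6}$$

$$\|Q(x,y)\|_D\le\delta\|x\|_D\|y\|_D,\tag{2.7}$$

$$\|H_k\|\le\delta^{k-1},\qquad\|H''(x)(y,z)\|_D\le\delta^2\|x\|\,\|y\|\,\|z\|\quad\text{if }\|x\|\le1/\delta,\tag{2.8}$$

*and there are orthonormal vectors $v,v'$ such that, for all $z$,*

$$\|2Q(v,z)-\langle e_1,z\rangle e_1\|_D\le\delta\|z\|_D,\qquad2|q(v',z)|\le\delta\|z\|_D,\tag{2.9}$$

$$|q(v,v)|\le\delta,\qquad|q(v',v')|\le\delta,\qquad|2q(v,v')-1|\le\delta.\tag{2.10}$$

*Proof.* For fixed vectors, $\langle u,G_k(y_1,\dots,y_k)\rangle$ has standard deviation at most $\|u\|\prod\|y_i\|$, and

$$\mathbb E\langle u,G_2(x,y)\rangle^2=\tfrac12\|u\|^2\big(\|x\|^2\|y\|^2+\langle x,y\rangle^2\big).\tag{2.11}$$

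We apply Lemma 2.2 with $t=\theta\sqrt n\ge n^{1/6}$ to three processes indexed by unit vectors, estimating increments one variable at a time.

For $\langle Du,G_2(x,x)\rangle$, we use $G_2(x,x)-G_2(x',x')=G_2(x-x',x+x')$ and $x-x'\perp x+x'$. By (2.11) the matrices $\sqrt2I,D$ are admissible, so the supremum is at most $\sqrt{2n}(1+C\theta)$. Polarization and the parallelogram law give the first part of (2.5).

For $\langle Du,G_2(x,Dy)\rangle$, formula (2.11) bounds the increment in $x$ by $\|x-x'\|/\sqrt2+\|D(x-x')\|$. The matrices $I/\sqrt2,D,D,D$ are admissible, so the supremum is at most $\sqrt{n/2}\,(1+C\theta)$. This gives (2.6).

For $\langle Du,G_2(Dx,Dy)\rangle$, the matrices $D,D,D$ give the bound $C\theta\sqrt n$, and hence (2.7).

Next, Lemma 2.2 with $k+1$ identity matrices and $t=\sqrt{kn}$ shows that, outside an event of probability $Ce^{-cn}$,

$$\|G_k\|\le2(k+1)^{3/2}\sqrt n\qquad(2\le k\le d).\tag{2.12}$$

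Since $\binom dk\le d(d-1)d^{k-2}/k!$, we obtain

$$\|H_k(y_1,\dots,y_k)\|_D\le C\eta^{k-2}\prod\|y_i\|.$$

As $\eta\le\varepsilon^2$ and $2(k-2)\ge k-1$ for $k\ge3$, the first part of (2.8) follows. The second follows by summing over $k$, because $\eta\|x\|\le1/2$.

It remains to prove the lower bound in (2.5) and to find $v,v'$. Write $q(x,y)=\langle Jx,y\rangle$. The symmetric matrix $\sqrt{2n}J$ has independent entries, $N(0,1)$ on the diagonal and $N(0,1/2)$ above it. Let $v_1=e_1,v_2,\dots,v_n$ be the Gram–Schmidt orthonormalization of $e_1,Je_1,J^2e_1,\dots$ By Trotter's tridiagonal reduction [15], [6],

$$Jv_j=b_{j-1}v_{j-1}+a_jv_j+b_jv_{j+1},\qquad\sqrt{2n}\,a_j\sim N(0,1),\quad2\sqrt n\,b_j\sim\chi_{n-j},\tag{2.13}$$

where $b_0=0$. The law of $J$ is invariant under orthogonal conjugations fixing $e_1$. Hence each $v_j$, $j\ge2$, is uniform on the unit sphere of $e_1^\perp$, and $\mathbb E\|Dv_j\|^2\le\theta^3$.

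Put $l=\lceil n^{1/3}\rceil$. By Gaussian and spherical concentration, outside an event of probability $C\exp(-cn^{1/3})$,

$$|a_j|\le\theta,\quad|b_j-\tfrac12|\le\theta\quad(1\le j\le l),\qquad\|Dv_j\|\le2\theta\quad(j=2,3,4).$$

Evaluating $q$ at the unit vector $l^{-1/2}(v_1+\dots+v_l)$ gives

$$\|Q\|\ge(1-1/l)(1-2\theta)-\theta\ge1-4\theta.$$

Take $v=v_2$ and $v'=v_3$. Then (2.10) holds. Since $|\langle v_j,z\rangle|\le2\theta\|z\|_D$ for $j=2,3,4$, formula (2.13) also yields

$$|2q(v,z)-\langle e_1,z\rangle|\le C\theta\|z\|_D,\qquad|q(v',z)|\le C\theta\|z\|_D.$$

Finally, let $\Pi$ be the orthogonal projection onto $e_1^\perp$. The map $\Pi G_2$ is independent of $J$. Conditionally on $J$, apply Lemma 2.2 to $\langle Du,\Pi G_2(v,Dy)\rangle$, with the matrices $D,D$ and $t=\theta\sqrt n$. This gives $\|\Pi Q(v,z)\|_D\le C\theta\|z\|_D$, which completes (2.9). ∎

**THEOREM 2.4.** *Let $F$ be given by (2.1), with $\varepsilon\le c$, and put $\gamma=\gamma(F,0)$. With probability at least $1-C\exp(-cn^{1/3})$, the origin is dominated and*

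$$|\gamma/g-1|\le C\varepsilon,\qquad|R(F,0)\,\gamma-1|\le C\varepsilon.\tag{2.14}$$

*Proof.* We work on the event of Lemma 2.3. By (2.5) and (2.8), $|\gamma^{(2)}(\Phi,0)-1|\le\delta$ and $\gamma^{(k)}(\Phi,0)\le\delta$ for $k\ge3$. In view of (2.4), it remains to show

$$1-20\delta\le R(\Phi,0)\le1+3\delta.\tag{2.15}$$

For $\|x\|\le1/\delta$, estimates (2.7) and (2.8) give

$$\|H'(x)z\|_D\le\tfrac12\delta^2\|x\|^2\|z\|,\qquad\|H(x)\|_D\le\tfrac16\delta^2\|x\|^3,\qquad\|\Phi''(x)\|_D\le3\delta.\tag{2.16}$$

If $4\delta\le\rho\le1$ and $\|x\|\le1-\rho$, then by (2.6) and (2.16),

$$\|\Phi'(x)-I\|_D\le(1+\delta)(1-\rho)+\tfrac12\delta^2\le1-\rho/2.$$

So $\Phi'(x)$ is invertible, and

$$\|\Phi'(x)^{-1}\|_D\le2/\rho.\tag{2.17}$$

Let $\|x_0\|\le1-20\delta$. The first Newton iterate is

$$x_1=\Phi'(x_0)^{-1}\big[Q(x_0,x_0)+H'(x_0)x_0-H(x_0)\big].$$

By (2.5) and (2.16), the bracket has $D$-norm at most $2$. Thus

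$$\|x_1\|_D\le\frac1{5\delta}<\frac2{3\cdot3\delta}.$$

By (2.16), Rheinboldt's theorem applies in $(\mathbb R^n,\|\cdot\|_D)$ with $L=3\delta$. The iterates therefore converge to $0$, which proves the lower bound in (2.15).

Now let $t=1+3\delta$. By (2.9) and (2.16),

$$\Phi'(-tv)=B+E,\qquad B=I-te_1e_1^T,\qquad\|E\|_D<3\delta.$$

We have $\det B<0$ and $\|B^{-1}\|_D=1/(3\delta)$. Hence $B+sE$ is invertible for $0\le s\le1$, and $\det\Phi'(-tv)<0$. Since $\det\Phi'(0)=1$, the segment $[0,-tv]$ contains a point at which $\Phi'$ is singular. Newton's method is not defined there, which proves the upper bound. ∎

To pass to Kostlan systems, we check that $\varepsilon$ is small for Gaussian Jacobians. Identity (2.18) below is classical; compare [7].

**LEMMA 2.5.** *Let $\nu\in\{0,1\}$, and let $s_1\le\dots\le s_n$ be the singular values of an $(n+\nu)\times n$ matrix with independent $N(0,1)$ entries. Then for $s\ge0$,*

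$$\mathbb P(s_1>s)=e^{-ns^2/2}\;\mathbb E\prod_{i=1}^n(1+s^2/s_i^2)^{(\nu-1)/2}.\tag{2.18}$$

*If $\sigma_i=\sqrt d\,s_i$ in (2.2), then $n^{1/4}\varepsilon\to0$ in probability, uniformly in $d\ge2$.*

*Proof.* The numbers $\lambda_i=s_i^2$ have joint density proportional to

$$\prod_i\lambda_i^{(\nu-1)/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$$

[11, Ch. 3]. Shifting all the $\lambda_i$ by $s^2$ gives (2.18). In particular, $\sqrt n\,s_1$ is bounded in probability, and so is $n\eta\le\sqrt{2n}\,s_1$.

Delete $j$ columns, $2\le j<n$, and call the remaining matrix $W_j$. Interlacing and the formula for the mean of an inverse Wishart matrix [11, Ch. 3] give

$$\mathbb E\sum_{i>j}s_i^{-2}\le\mathbb E\operatorname{tr}(W_j^TW_j)^{-1}=\frac{n-j}{j+\nu-1}\le\frac{2n}j.$$

Hence $\mathbb E\sum_{j<i\le\min(2j,n)}s_i^{-1}\le\sqrt{2n}$. Summing over $j=2,4,8,\dots$ yields $\mathbb E\sum_{i\ge3}s_i^{-1}\le\sqrt{2n}\log_2n$. Since $\tau\le2+s_1\sum_{i\ge3}s_i^{-1}$, the ratio $\tau/\log n$ is bounded in probability. ∎

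Let $\widetilde F:\mathbb R^{n+1}\to\mathbb R^n$ be the homogenization of (1.9), so that $\widetilde F(1,x)=F(x)$. Its components are independent with covariance $\langle z,z'\rangle^d$, so its law is orthogonally invariant. Let $\mathcal Z$ be its set of zeros on the unit sphere. Then $\mathbb E\#\mathcal Z=2d^{n/2}$ [13], and almost surely all these zeros are nondegenerate. For $\zeta\in\mathcal Z$ we use the chart centered at $\zeta$:

$$F_\zeta(x)=\widetilde F(\zeta+x)\quad(x\in\zeta^\perp),\qquad R_\zeta=R(F_\zeta,0),\qquad\gamma_\zeta=\gamma(F_\zeta,0).$$

**THEOREM 2.6.** *Let $n\to\infty$, with $d=d(n)\ge2$ arbitrary. The expected number of $\zeta\in\mathcal Z$ for which the origin is not dominated for $F_\zeta$, or for which*

$$|R_\zeta\gamma_\zeta-1|>n^{-1/4},$$

*is $o(d^{n/2})$. Moreover, for every $t\ge0$,*

$$\frac{\mathbb E\#\{\zeta\in\mathcal Z:\ n\sqrt{d-1}\,R_\zeta>t\}}{\mathbb E\#\mathcal Z}\longrightarrow e^{-t^2/2}.\tag{2.19}$$

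*Proof.* Convergence to a regular zero at the origin is an open condition on $(F,x_0)$. So $R(F,0)$ is lower semicontinuous in $F$, and the properties in the statement are Borel.

Let $\mathcal P$ be a Borel set of systems that is invariant under orthogonal changes of variable. The Kac–Rice formula [3, Chs. 6, 12] and orthogonal invariance give

$$\mathbb E\#\{\zeta\in\mathcal Z:F_\zeta\in\mathcal P\}=2d^{n/2}\,\mathbb P(F_*\in\mathcal P).$$

Here $F_*$ is (1.9) conditioned on $G_0=0$ and weighted by $|\det G_1|$. That is, $F_*$ has the form (2.1) with $A=\sqrt d\,W$, where $W$ is independent of $G_2,\dots,G_d$ and has density proportional to $|\det W|\exp(-\|W\|_{HS}^2/2)$.

The weight multiplies the density of the squared singular values by $\prod\lambda_i^{1/2}$. So the singular values of $W$ have the law in Lemma 2.5 with $\nu=1$. That lemma and Theorem 2.4, applied conditionally on $W$, prove the first assertion. They also show that $gR(F_*,0)\to1$ in probability. Since $g=\sqrt{n(d-1)}/s_1$, and $\mathbb P(\sqrt n\,s_1>t)=e^{-t^2/2}$ by (2.18), we obtain (2.19). ∎

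**REMARK 2.7.** (a) At a dominated zero, (1.8) holds with $\gamma=\gamma(F,x^*)$. Indeed, its left side is at most $\sum_k(k-1)(\gamma^{(k)})^{k-1}\|x-x^*\|^k$, and $k-1\le2^{k-1}$. By (1.6), the best choice of constants in [2] is then $\gamma_0=\gamma=\gamma(F,x^*)$. At a typical zero, the ratio of the true radius to the radius of [2] therefore tends to $(5+\sqrt{13})/2=4.30\ldots$

(b) Every Euclidean Lipschitz constant $L$ or center-Lipschitz constant $L_0$ of $F'(x^*)^{-1}F'$ is at least $2\gamma^{(2)}$. At a dominated zero, Rheinboldt's radius and its refinement $2/(2L_0+L)$, recalled in [2], are thus at most $1/(3\gamma)$.

(c) The upper bound for $R$ comes from a point where the method breaks down. We make no claim about convergence from almost every point of a larger ball.

## 3. Semilocal convergence analysis for Gaussian systems

We now apply Newton's method to $F(x)-y=0$, where the right-hand side $y$ is arbitrary and may depend on $F$. The constants in (1.6) do not depend on $y$. The length of the first step is

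$$\beta(y)=\|F'(x_0)^{-1}(F(x_0)-y)\|.$$

**CASE 1.** We fix $x_0=0$ and find the best constant in (1.7) for a typical system.

**THEOREM 3.1.** *Let $F$ be given by (2.1), with $\varepsilon\le c$, and put $\gamma=\gamma(F,0)$. With probability at least $1-C\exp(-cn^{1/3})$, the following hold.*

(a) *For every $y$ with $\beta(y)\gamma\le1-C\sqrt\varepsilon$, Newton's method started at $0$ is well defined and converges to a solution of $F(x)=y$.*

(b) *For some $y$ with $\beta(y)\gamma\le1+C\varepsilon$, the derivative at the first iterate is singular.*

(c) *For some $y$ with $\beta(y)\gamma\le1+C\varepsilon$, the equation $F(x)=y$ has no solution in $U(0,c\,\varepsilon^{-1/8}/\gamma)$.*

*Proof.* We work on the event of Lemma 2.3. After the rescaling (2.3), the equation becomes $\Phi(x)=w$ with $w=gA^{-1}y$. The first iterate is $x_1=w$, and

$$\beta(y)\gamma=\|w\|\,\|Q\|,\qquad1-\delta\le\|Q\|\le1+\delta.$$

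(a) If $\beta(y)\gamma\le1-8\sqrt\delta$, then $\|w\|\le1-\rho$ with $\rho=7\sqrt\delta$. By (2.5) and (2.16), $\|\Phi(w)-w\|_D\le2$. We apply Kantorovich's theorem at $x_1=w$ in the norm $\|\cdot\|_D$. By (2.16) and (2.17), we can use the step bound $4/\rho$ and, on the Euclidean ball of radius $1/\delta$, the Lipschitz constant $6\delta/\rho$. Their product is $24/49<1/2$. The closed $D$-ball of radius $8/\rho$ about $w$ lies in that Euclidean ball, since $1+8/\rho<1/\delta$. Hence the iterates converge to a solution.

(b) Take for $w$ the singular point found in the proof of Theorem 2.4.

(c) Set

$$w=-v+\sqrt\delta\,v',\qquad r=\tfrac12\delta^{-1/8}.$$

Then $\|w\|\le1+\delta$ and $1\le r\le1/\delta$. Suppose that $\Phi(x)=w$ with $\|x\|\le r$. The vector $z=x-w$ equals $-Q(x,x)-H(x)$, so $\|z\|_D\le2r^2$ by (2.5) and (2.16). The first coordinate of the equation is

$$q(w,w)+\big[\langle e_1,z\rangle+2q(w,z)\big]+q(z,z)+\langle e_1,H(x)\rangle=0.\tag{3.1}$$

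Using (2.10), (2.9), (2.7) and (2.16), respectively, we get

$$|q(w,w)+\sqrt\delta|\le3\delta,\qquad|\langle e_1,z\rangle+2q(w,z)|\le4\delta r^2,$$

$$|q(z,z)|\le4\delta r^4,\qquad|\langle e_1,H(x)\rangle|\le\delta r^2.$$

Now (3.1) gives $\sqrt\delta\le12\delta r^4=\frac34\sqrt\delta$, a contradiction. ∎

For a Kostlan system, $F-F(0)$ has the form (2.1) with $A=\sqrt d\,G_1$. Lemma 2.5 with $\nu=0$ therefore yields the following.

**COROLLARY 3.2.** *Let $F$ be the Kostlan system (1.9), with $d=d(n)\ge2$, and let $x_0=0$, $\gamma=\gamma(F,0)$. With probability tending to $1$ as $n\to\infty$:*

(a) *Newton's method converges to a solution for every $y$ with $\beta(y)\gamma\le1-n^{-1/8}$;*

(b) *it breaks down for some $y$ with $\beta(y)\gamma\le1+n^{-1/4}$;*

(c) *for some $y$ with $\beta(y)\gamma\le1+n^{-1/4}$, there is no solution in $U(0,n^{1/32}/\gamma)$.*

**CASE 2.** We let $x_0$ range over the whole space and ask whether $\gamma_0<\gamma$ can be achieved anywhere. For $d=2$ it cannot, since every regular point is dominated.

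**THEOREM 3.3.** *Fix $d\ge3$, and let $F$ be the Kostlan system (1.9). Let $p_n$ be the probability that $\gamma_0(F,x_0)<\gamma_W(F,x_0)$ at some regular point $x_0\in\mathbb R^n$. Let $p_n'$ be the probability that some regular point is not dominated. Then, for all large $n$,*

$$\exp(-Cn^{3/2})\le p_n\le p_n'\le\exp(-cn^{3/2}),\tag{3.2}$$

*where $C,c>0$ depend only on $d$.*

*Proof.* In this proof constants may depend on $d$. Both events are semialgebraic, hence measurable, and $p_n\le p_n'$ by (1.6).

*The upper bound.* Write $\widetilde F(z)=S(z,\dots,z)$, where $S$ is the symmetrization of a $d$-linear map $(\mathbb R^{n+1})^d\to\mathbb R^n$ with independent $N(0,1)$ coefficients. Let $V=\{0\}\times\mathbb R^n$. For a unit vector $z$, let $S_k(z)$ be the $k$-linear map on $V$ obtained by putting $z$ in $d-k$ arguments of $S$. If $(1,x_0)=\lambda z$ with $\lambda>0$, then

$$\frac{F^{(k)}(x_0)}{k!}=\binom dk\lambda^{d-k}S_k(z).$$

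Let $\sigma(z)$ be the least singular value of $S_1(z)$, and set

$$\bar\sigma=\max_{\|z\|=1}\sigma(z),\qquad m=\min_{\|z\|=\|u\|=1}\|\langle u,S_2(z)\rangle\|\le\|S\|.$$

At a regular point $x_0$ we have

$$\lambda\gamma^{(2)}\ge\frac{(d-1)m}{2\sigma(z)},\qquad(\lambda\gamma^{(k)})^{k-1}\le\frac{(d-1)^{k-1}\|S\|}{\sigma(z)}.$$

The first inequality is obtained by taking for $u$ a left singular vector of $S_1(z)$ belonging to $\sigma(z)$. If $m>0$, it follows that for $k\ge3$,

$$\Big(\frac{2\gamma^{(k)}}{\gamma^{(2)}}\Big)^{k-1}\le\frac{16\|S\|\bar\sigma}{m^2}\Big(\frac{4\bar\sigma}m\Big)^{k-3}.$$

If moreover $16\|S\|\bar\sigma\le m^2$, then $4\bar\sigma\le m$, and every regular point is dominated. With $\kappa=\frac13\binom d2^{-1/2}$, it thus suffices to prove that

$$\|S\|\le\tfrac14\kappa n^{3/4},\qquad\bar\sigma\le\tfrac14\kappa n^{1/4},\qquad m\ge\kappa\sqrt n\tag{3.3}$$

outside an event of probability $\exp(-cn^{3/2})$. The first of these bounds follows from Lemma 2.2.

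Fix $z$. The rows of $S_1(z)$ are independent centered Gaussian vectors with a common covariance $\Sigma\le I$. So $S_1(z)$ has the law of $W\Sigma^{1/2}$, with $W$ a standard Gaussian square matrix. Its least singular value is at most that of $W$, and (2.18) gives

$$\mathbb P\big(\sigma(z)>\tfrac15\kappa n^{1/4}\big)\le\exp(-cn^{3/2}).\tag{3.4}$$

Fix also $u$, and restrict the form $\binom d2^{1/2}\langle u,S_2(z)\rangle$ to an $(n-1)$-dimensional subspace of $V\cap z^\perp$. In an orthonormal basis its entries are independent, $N(0,1)$ on the diagonal and $N(0,1/2)$ above it. Its squared Hilbert–Schmidt norm is $\chi^2_N$ with $N=n(n-1)/2$, and $\mathbb P(\chi_N^2<N/2)\le e^{-N/16}$. The squared operator norm is at least $\chi_N^2/(n-1)$. Therefore

$$\mathbb P\big(\|\langle u,S_2(z)\rangle\|<\tfrac32\kappa\sqrt n\big)\le\exp(-cn^2).\tag{3.5}$$

Choose nets of mesh $1/(dn)$ in the two unit spheres, with $\exp(O(n\log n))$ points. When $\|S\|\le n$, passing to the nearest net points changes $\sigma(z)$ and $\|\langle u,S_2(z)\rangle\|$ by at most $2$. A union bound in (3.4) and (3.5) now proves (3.3).

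*The lower bound.* Take $x_0=0$, and let $s_1$ be the least singular value of $G_1$. By Edelman's theorem [7], $\mathbb P(\sqrt n\,s_1>t)\to e^{-t-t^2/2}$, so $\mathbb P(s_1\ge1/n)\ge1/2$ for large $n$. Then (2.18) gives

$$\mathbb P(n^{1/4}<s_1\le\sqrt n)\ge\tfrac12(1+n^{5/2})^{-n/2}e^{-n^{3/2}/2}-e^{-n^2/2}\ge\exp(-n^{3/2}).$$

Condition on such a $G_1$, and make it diagonal as in Section 2. Let $\xi\sim N(0,1)$ be the coefficient of $\langle e_1,x\rangle^3e_1$ in $G_3(x,x,x)$. For a large constant $T$, to be chosen depending only on $d$, the event $\xi\ge Tn^{3/4}$ has probability at least $\exp(-T^2n^{3/2})$. Independently of $\xi$, by (2.12), the rest of $G_3$ and the other $G_k$, $k\ge2$, have norms at most $C\sqrt n$ with probability at least $1/2$.

On these events define $h>0$ by $h^2=\binom d3^{1/2}\xi/(\sqrt d\,s_1)$. Then $h\ge1$ for large $n$, and $hs_1\ge c\sqrt{Tn}$. We have

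$$\Psi(x):=hF'(0)^{-1}[F(x/h)-F(0)]=x+\langle e_1,x\rangle^3e_1+P(x),$$

where $P$ has only terms of degrees $2,\dots,d$. Its part of degree $k$ has multilinear norm at most

$$C\sqrt n\,h^{1-k}/s_1\le C/\sqrt T.$$

Choose $T$ so large that $\|P''(x)\|\le1/100$ for $\|x\|\le2$.

The function $\varphi(t)=(1-t)^{-2}-1$ satisfies $\varphi(t)\ge2t$ and $\varphi(t)\ge11t^2$ on $[0,1)$. Indeed, the minimum of $\varphi(t)/t^2$ is $(11+5\sqrt5)/2$, attained at $t=(3-\sqrt5)/2$. For $t=0.55\|x\|<1$ we deduce

$$\|\Psi'(x)-I\|\le3\|x\|^2+\tfrac1{100}\|x\|\le10t^2+\tfrac2{11}t\le\varphi(t).$$

Thus $\gamma_0(\Psi,0)\le0.55$. On the other hand,

$$\|\Psi''(\tfrac49e_1)\|\ge\frac83-\frac1{100}>2.65>\frac{2\cdot0.56}{(1-0.56\cdot\frac49)^3},$$

so $\gamma_W(\Psi,0)\ge0.56$. The constants of $F$ at $0$ are $h$ times those of $\Psi$. Multiplying the three probabilities gives the lower bound in (3.2). ∎

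**REMARK 3.4.** (a) Consider any criterion in terms of $\beta$ and $\gamma_0\le\gamma$ that guarantees a zero for all smooth operators satisfying (1.4) and (1.5) at $x_0$. This includes every valid criterion under the weaker hypotheses of [2, Definition 3.2]. Such a criterion must imply $\beta\gamma_0\le3-2\sqrt2$. Otherwise the function

$$f_0(t)=\beta-t+\frac{\gamma_0t^2}{1-\gamma_0t},\qquad|t|<1/\gamma_0,$$

would satisfy the hypotheses and have no zero.

At a dominated point every admissible $\gamma_0$ is at least $\gamma(F,x_0)$. So for fixed $d$ and large $n$, with probability at least $1-\exp(-cn^{3/2})$, no such criterion certifies, in the Euclidean norm, a single pair $(x_0,y)$ that (1.7) does not already certify with Smale's constant.

(b) At a dominated point, Kantorovich's condition in the Euclidean norm requires $\beta\gamma\le1/4$, even if $\ell$ is replaced by the center-Lipschitz constant. Corollary 3.2 shows that for a typical large system started at the origin, the constant in (1.7) can be multiplied by $3+2\sqrt2=5.82\ldots$, and asymptotically by no more. By part (c) of the corollary, the same limit applies to any method whose convergence theorem places the solution within a bounded multiple of $1/\gamma$.
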